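\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
\textbf{\large A converse to the randomized Krasnosel'skii--Mann theorem:\\
dependent activation and dynamic stepsize}
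\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract} Stochastic coordinate primal-dual methods rest on
one theorem: a Krasnosel'skii--Mann iteration still converges when only a
random set of blocks is updated at each step, provided that these sets are
i.i.d. In this paper we determine how far this hypothesis can be weakened. A
stationary ergodic activation gives convergence for every nonexpansive operator
if and only if the conditional activation probabilities of the blocks, given the
past, stay in fixed proportions. With one block per step, this means that the
activation is i.i.d. In every other case, for every constant stepsize, some
finite-dimensional operator has iterates that diverge exponentially almost
surely. For affine operators we also characterize the individual block orders
that give linear convergence. We then show that a dynamic stepsize $k^{-a}$
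restores convergence under Markovian activation if $1/3<a\le1$, and that in
Hilbert space it fails for every dependent irreducible chain if $a<1/3$. Two
applications follow. (1) Block Douglas--Rachford splitting can diverge on a
convex quadratic program under every stationary ergodic order that is not i.i.d.
(2) Among independent renewal clocks with a common gap density, only Poisson
clocks guarantee convergence.

\medskip
\noindent\textbf{MR(2000) Subject Classification} 47H09, 90C25, 60G09

\section{Introduction}

The aim of this paper is to find out which activation rules can be used in
coordinate methods for the problem
\begin{equation}\label{P}
\min_{x\in\mathcal X}\ f(x)+g(x)+h(Dx),
\end{equation}
where $f,g,h$ are proper lower semicontinuous convex functions, $f$ has a
Lipschitz gradient and $D$ is linear. A splitting method turns \eqref{P} into a
fixed point problem for a nonexpansive operator $T=(T_1,\dots,T_J)$ on a product
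$\cZ_1\times\dots\times\cZ_J$. Its coordinate version selects a set $\zeta_k$ of
blocks at step $k$ and computes
\begin{equation}\label{KM}
x_j^{k+1}=\begin{cases}
x_j^k+\beta_k(T_jx^k-x_j^k),& j\in\zeta_k,\\
x_j^k,& j\notin\zeta_k.
\end{cases}
\end{equation}
Suppose that the $\zeta_k$ are i.i.d., that every block has positive
probability, and that $\beta_k$ stays in a compact subset of $(0,1)$. Then $x^k$
converges almost surely to a fixed point, if one exists \cite{IBCH,CP,BHI}. Wen,
Yue, Tang and Peng \cite{WYTP} build on this theorem to design minibatch and
distributed algorithms with dynamic stepsize, meant for data processed
sequentially and for agents that wake up without coordination. Independent
sampling remains the usual hypothesis in this area \cite{ARock,CDEST,EFCC}. Yet
the intended applications often violate it. Data are read cyclically or
reshuffled, tokens perform random walks, and computing times are not memoryless.
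One would like to regard independence as a convenience of the proof. We show
that it is necessary. Our contributions are the following.

(I) We characterize the stationary ergodic activations under which \eqref{KM},
with constant stepsize, converges for every nonexpansive $T$ (Theorem
\ref{main}). No mixing or Markov property is assumed. If one block is updated at
a time, only the i.i.d.\ activations qualify. Any dependence, however weak and
at whatever lag, makes the iterates of some linear operator diverge
exponentially, however small the stepsize is.

(II) For affine operators we remove probability from the question (Theorem
\ref{path}). A given order of the blocks yields linear convergence for all of
them if and only if any two words that are rearrangements of each other occur in
it with asymptotically equal frequency, and the word $12\cdots J$ has positive
lower frequency. Thus the digits of a normal number form a valid order, while no
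essentially cyclic order is valid.

(III) We show what a dynamic stepsize achieves. Under Markovian, cyclic or
reshuffled activation, \eqref{KM} converges for every $T$ if $\beta_k$ is
nonincreasing, $\sum\beta_k=\infty$ and $\sum\beta_k^3<\infty$ (Theorem
\ref{dyn}). In Hilbert space the resulting exponent $1/3$ is sharp for every
irreducible Markov chain on the blocks that is not independent (Theorem
\ref{sharp}).

The paper is arranged as follows. Section 2 fixes notation and recalls some
known results. Section 3 treats constant stepsize and compares the results with
earlier work. Section 4 treats dynamic stepsize. In Section 5 we show that the
linear counterexamples arise from instances of \eqref{P}, and in Section 6 we
consider agents with local clocks. The last section gives an explicit example.

\section{Preliminaries}

Throughout, $J\ge2$, $\cJ=\{1,\dots,J\}$ and $\cZ=\cZ_1\times\dots\times\cZ_J$.
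The spaces $\cZ_j$ are Euclidean, except in Lemma \ref{close} and Section 4,
where they are separable Hilbert spaces. We regard $\C^n$ as a Euclidean space
with inner product $\re(x^*y)$. We write $S=I-T$. The operator $T$ is
nonexpansive if and only if
\begin{equation}\label{coco}
2\langle Sx-Sx',x-x'\rangle\ge\|Sx-Sx'\|^2\qquad\text{for all }x,x'\in\cZ,
\end{equation}
and then $S$ is $2$-Lipschitz. An $\eta$-averaged operator with stepsize
$\beta/\eta$ gives the same iteration as a nonexpansive one with stepsize
$\beta$, so averaged operators are covered as well. For positive
$p_1,\dots,p_J$ we put $\|x\|_p^2=\sum_j\|x_j\|^2/p_j$.

\begin{ass}
The sets $\zeta_k\subset\cJ$ are nonempty. The point $x^0$ and the stepsizes
$\beta_k\in(0,1]$ are deterministic.
\end{ass}

This assumption is in force everywhere. A step with an empty set changes
nothing and can be deleted. We identify a singleton with its element.

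\begin{defn}
A random sequence $(\zeta_k)_{k\ge0}$ is \emph{balanced} if there are constants
$p_j>0$ such that, for all $j$ and $k$,
\[
\PP(j\in\zeta_k\mid\zeta_0,\dots,\zeta_{k-1})
=p_j\,\E\big[\,|\zeta_k|\,\big|\,\zeta_0,\dots,\zeta_{k-1}\big]\quad\text{a.s.}
\]
\end{defn}

For example, one may choose the size of $\zeta_k$ by looking at the past and
then draw a uniform set of that size. A sequence of singletons is balanced if
and only if it is i.i.d.\ and every block has positive probability.

\begin{defn}
An \emph{order} is a sequence $(\zeta_k)_{k\ge0}$ in $\cJ$. For a word
$u=u_1\cdots u_L$ over $\cJ$, let $N_k(u)$ be the number of occurrences of $u$
as a consecutive subword of $\zeta_0\cdots\zeta_{k-1}$. The order is
\emph{asymptotically exchangeable} if $N_k(u)-N_k(u')=o(k)$ whenever $u'$ is a
rearrangement of $u$.
\end{defn}

For a stationary law $\nu$ on $\cJ^{\mathbb Z}$, let $\nu(u)$ be the probability
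of seeing $u$ at a given place. We call $\nu$ \emph{exchangeable} if $\nu(u)$ is
invariant under rearrangement of $u$. We call $\nu$ a \emph{frequency limit} of
an order if, along some subsequence, $N_k(u)/k\to\nu(u)$ for all $u$. By a
diagonal argument, every subsequence has a further subsequence with a frequency
limit. Hence an order is asymptotically exchangeable if and only if all its
frequency limits are exchangeable. We denote by $\PP_p$ the i.i.d.\ law with
marginal $p$.

\begin{lem}[de Finetti, see \cite{Kal}]\label{dF}
A law $\nu$ on $\cJ^{\mathbb Z}$ is exchangeable if and only if
$\nu=\int\PP_p\,d\pi(p)$ for a probability measure $\pi$ on the probability
vectors.
\end{lem}

\begin{lem}[Lusin--Souslin, see {\cite[Section 15.A]{Kec}}]\label{LS}
A countable family of real Borel functions that separates the points of a
standard Borel space generates its $\sigma$-field.
\end{lem}

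\begin{lem}[Robbins--Siegmund \cite{RS}]\label{RS}
Let $V_k,R_k\ge0$ be adapted to a filtration $(\cF_k)$, and let
$\E[V_{k+1}\mid\cF_k]\le(1+\delta_k)V_k-R_k$ with constants $\delta_k\ge0$,
$\sum\delta_k<\infty$. Then almost surely $V_k$ converges and $\sum R_k<\infty$.
\end{lem}

The next lemma is the usual closing argument, as in \cite{CP,BHI}.

\begin{lem}\label{close}
Let $T$ be nonexpansive, $\Fix T\ne\emptyset$ and $\sum\beta_k=\infty$. Suppose
that $\sum\beta_k\|Sx^k\|^2<\infty$ a.s., and that $\|x^k-z\|_p$ converges a.s.\
for each $z\in\Fix T$. Then a.s.\ $x^k$ converges weakly to a point of $\Fix T$.
\end{lem}

\begin{proof}
Since $\|Sx^{k+1}-Sx^k\|\le2\beta_k\|Sx^k\|$, the increments of $\|Sx^k\|^2$ are
at most $8\beta_k\|Sx^k\|^2$ in modulus. So $\|Sx^k\|$ converges, and the limit
is $0$ because $\sum\beta_k=\infty$. Using a countable dense subset of $\Fix T$,
we see that a.s.\ $\|x^k-z\|_p$ converges for all $z\in\Fix T$ at once. The
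demiclosedness principle and Opial's lemma \cite{BC} complete the proof.
\end{proof}

\section{Coordinate descent with constant stepsize}

\subsection{Statement of the results}

In this section $\beta_k\equiv\beta$, where $\beta\in(0,1)$ is arbitrary and
fixed.

\begin{thm}\label{main}
Let $(\zeta_k)$ be stationary and ergodic, with $\PP(j\in\zeta_0)>0$ for every
$j$. Then the following hold.

\noindent{\rm(i)} If $(\zeta_k)$ is balanced, then for every nonexpansive $T$
with a fixed point and every $x^0$, the iterates \eqref{KM} converge a.s.\ to a
fixed point.

\noindent{\rm(ii)} If $(\zeta_k)$ is not balanced, there are Euclidean spaces
$\cZ_j$, a nonexpansive $T$ with $T0=0$ and a point $x^0$ such that
\[
\liminf_{k\to\infty}\frac1k\log\|x^k-Tx^k\|>0\quad\text{a.s.}
\]

\noindent{\rm(iii)} If the $\zeta_k$ are singletons and are not i.i.d., the
operator in {\rm(ii)} can be taken linear.
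\end{thm}

\begin{thm}\label{path}
For a deterministic order $(\zeta_k)$ the following are equivalent.

\noindent{\rm(i)} For all Euclidean spaces $\cZ_j$, every affine nonexpansive
$T$ with a fixed point and every $x^0$, the iterates \eqref{KM} converge
R-linearly to a fixed point.

\noindent{\rm(ii)} The order is asymptotically exchangeable and
$\liminf_k N_k(12\cdots J)/k>0$.

\noindent Moreover, if the order is not asymptotically exchangeable, then
$\limsup_k k^{-1}\log\|x^k-Tx^k\|>0$ for some linear nonexpansive $T$ and some
$x^0$.
\end{thm}

The two criteria do not involve $\beta$. The counterexamples depend on $\beta$
and on the statistics of the activation.

\subsection{Proofs of convergence}

For $z\in\Fix T$ put $\phi_j(x)=\langle x_j-z_j,S_jx\rangle$. By \eqref{coco},
$2\sum_j\phi_j(x)\ge\|Sx\|^2$. Expanding the square in \eqref{KM} gives
\begin{equation}\label{expand}
\|x^{k+1}-z\|_p^2=\|x^k-z\|_p^2-\sum_j\frac{\one_{j\in\zeta_k}}{p_j}
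\big(2\beta_k\phi_j(x^k)-\beta_k^2\|S_jx^k\|^2\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(i)]
This is the argument of \cite{IBCH,CP,BHI}. The conditional expectation of
$\one_{j\in\zeta_k}/p_j$ does not depend on $j$ and is at least $1$. Hence
\begin{equation}\label{super}
\E\big[\|x^{k+1}-z\|_p^2\mid\zeta_0,\dots,\zeta_{k-1}\big]
\le\|x^k-z\|_p^2-\beta(1-\beta)\|Sx^k\|^2,
\end{equation}
and Lemmas \ref{RS} and \ref{close} apply.
\end{proof}

\begin{proof}[Proof of Theorem \ref{path}, (ii)$\Rightarrow$(i)]
After a translation, $T$ is linear, and we may assume $S\ne0$. Let $P_j$ be the
projection onto block $j$, and let $M_j$ be the restriction of $I-\beta SP_j$ to
$\ran S$. Then $Sx^{k+1}=M_{\zeta_k}Sx^k$ and $\|M_j\|\le3$. For a word $u$ of
length $m$ put
\[
M_u=M_{u_m}\cdots M_{u_1},\qquad \ell_m(u)=\max\{-1,\ m^{-1}\log\|M_u\|\}.
\]

First let $u$ have law $\PP_p$. Suppose that all $p_j$ are positive. Since
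$\|Sx\|$ dominates a multiple of the distance from $x$ to $\ker S$, inequality
\eqref{super} shows that the mean square of this distance decays geometrically.
So does $\E_p\|M_u\|$ as $m\to\infty$. For general $p$, only the blocks in the
support of $p$ move. They follow \eqref{KM} for the compression of $T$ to these
blocks, which is linear and nonexpansive, plus a bounded forcing term. By
\eqref{super} the homogeneous propagators are bounded in mean square, so
$\E_p\|M_u\|=O(m)$. Jensen's inequality gives
$\E_p\ell_m\le m^{-1}\log(e^{-m}+\E_p\|M_u\|)$. Therefore
$\Lambda(p):=\limsup_m\E_p\ell_m$ is nonpositive for all $p$, and negative if
$p_1\cdots p_J>0$.

Now return to the given order. Cut $\zeta_0\cdots\zeta_{k-1}$ into words of
length $m$, starting at each of the $m$ possible offsets, and average over the
offsets. This gives
\[
\frac1k\log\|M_{\zeta_{k-1}}\cdots M_{\zeta_0}\|
\le\sum_{|u|=m}\frac{N_k(u)}{k}\,\ell_m(u)+\frac{2m\log3}{k}.
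\]
Choose a subsequence that realizes the upper limit of the left side and has a
frequency limit $\nu=\int\PP_p\,d\pi$. This upper limit is at most
$\int\E_p\ell_m\,d\pi$ for every $m$, hence at most $\int\Lambda\,d\pi$ by
Fatou's lemma. The last integral is negative because
$\int p_1\cdots p_J\,d\pi=\nu(12\cdots J)>0$. Thus $\|Sx^k\|$ decays
geometrically, and (i) follows from $\|x^{k+1}-x^k\|\le\|Sx^k\|$.
\end{proof}

\subsection{Proofs of divergence}

Our operators couple a rotation through a small angle $\varepsilon$ with a
strongly damped part that records past activations. Nonexpansiveness costs the
rotation a damping of order $\varepsilon^2$. If the record helps to predict the
next activation, the rotation can gain an amount of order $\varepsilon$. We
first isolate this mechanism, allowing variable stepsizes for later use.

\begin{defn}
A \emph{probe} consists of the following data.

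\noindent(a) Hermitian matrices
$W_j=\begin{pmatrix}A_j&c_j\\c_j^*&d_j\end{pmatrix}$ on $\C^n\times\C$, with
$\sum_jW_j\preceq I$ and $W_j\succeq\lambda I$ for some $\lambda>0$.

\noindent(b) A number $\theta\in\C$ with $|\theta-1|\le1/2$.

\noindent(c) A $(\lambda/4)$-Lipschitz map $G:\C^n\times\C\to\C^n$ with
$G(ws,wb)=wG(s,b)$ for all $w\in\C$.

For $\vartheta\subset\cJ$ write $W_\vartheta=\sum_{j\in\vartheta}W_j$, and
likewise $A_\vartheta,c_\vartheta,d_\vartheta$. Put
$K(\sigma)=\theta\sigma+G(\sigma,1)$. The \emph{state} $\sigma_k$ and the
\emph{output} $y_k$ of the probe are defined by
\begin{equation}\label{probe}
\sigma_0=0,\qquad
\sigma_{k+1}=\sigma_k-\beta_k\big(A_{\zeta_k}K(\sigma_k)+c_{\zeta_k}\big),\qquad
y_k=\im\big(c_{\zeta_k}^*K(\sigma_k)\big).
\end{equation}
\end{defn}

From now on $\alpha=1/(2J)$. If $0\prec A_j\preceq\alpha I$ and $d_j=\alpha$,
then (a) holds for all sufficiently small vectors $c_j$.

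\begin{lem}\label{amp}
For every probe there are $C,\varepsilon_0>0$, a point
$x^0\in\cZ=(\C^{n+1})^J$ and nonexpansive operators $T_\varepsilon$ on $\cZ$,
$0<|\varepsilon|\le\varepsilon_0$, with $T_\varepsilon0=0$ and the following
property. For all activations and stepsizes, the iterates \eqref{KM} of
$T_\varepsilon$ satisfy
\[
\min\Big\{\|x^k\|,\ \frac{\|x^k-T_\varepsilon x^k\|}{\sqrt\lambda\,|\varepsilon|}\Big\}
\ \ge\ \exp\Big(\varepsilon\sum_{l<k}\beta_ly_l-C\varepsilon^2\sum_{l<k}\beta_l\Big).
\]
If $G=0$, the operators $T_\varepsilon$ are linear.
\end{lem}

\begin{proof}
Let $0<|\varepsilon|\le1/2$ and $\kappa=\ii\varepsilon+\varepsilon^2$. On
$\C^n\times\C$ define
\[
\tilde S(s,a)=\big(\theta s+G(s,\kappa a),\ \kappa a\big).
\]
For two points with difference $(\Delta s,\Delta a)$, the squared distance
between their images under $I-\tilde S$ is at most
\[
\big(\tfrac34\|\Delta s\|+\tfrac14|\kappa||\Delta a|\big)^2+|1-\kappa|^2|\Delta a|^2
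\le\tfrac34\|\Delta s\|^2+\big(1-\tfrac34\varepsilon^2+\tfrac54\varepsilon^4\big)|\Delta a|^2.
\]
So $\tilde S$ satisfies \eqref{coco}. Define $V:\C^{n+1}\to\cZ$ by
$Vz=(W_j^{1/2}z)_{j\in\cJ}$, and set
\begin{equation}\label{Teps}
T_\varepsilon=I-V\circ\tilde S\circ V^*.
\end{equation}
Since $V^*V=\sum W_j\preceq I$, the map $V\tilde SV^*$ also satisfies
\eqref{coco}. Hence $T_\varepsilon$ is nonexpansive, and it fixes $0$.

Choose $x^0$ with $V^*x^0=(0,1)$, and write $V^*x^k=z^k=(s_k,a_k)$. Then
\eqref{KM} becomes
\[
z^{k+1}=z^k-\beta_kW_{\zeta_k}\tilde S(z^k).
\]
Also $\|x^k\|\ge|a_k|$ and
$\|x^k-T_\varepsilon x^k\|\ge\sqrt\lambda\,|\kappa a_k|$, so it suffices to bound
$|a_k|$ from below. Put
\[
F_k(\sigma)=\sigma-\beta_k(A_{\zeta_k}K(\sigma)+c_{\zeta_k}),\qquad
m_k(\sigma)=c_{\zeta_k}^*K(\sigma)+d_{\zeta_k}.
\]
As long as $a_k\ne0$, let $\hat\sigma_k=s_k/(\kappa a_k)$. By homogeneity,
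$\tilde S(z^k)=\kappa a_k(K(\hat\sigma_k),1)$, and therefore
\begin{equation}\label{ric}
a_{k+1}=a_k\big(1-\beta_k\kappa\,m_k(\hat\sigma_k)\big),\qquad
\hat\sigma_{k+1}=\frac{F_k(\hat\sigma_k)}{1-\beta_k\kappa\,m_k(\hat\sigma_k)}.
\end{equation}

Each eigenvalue $\mu$ of $A_{\zeta_k}$ lies in $[\lambda,1]$, so
$|1-\beta_k\theta\mu|\le1-\beta_k\lambda/2$. Thus $F_k$ is
$(1-\beta_k\lambda/4)$-Lipschitz. Since $\|F_k(0)\|\le2\beta_k$, we have
$\|\sigma_k\|\le R:=8/\lambda$. The functions $m_k$ are $2$-Lipschitz and
bounded by $M:=2R+4$ on the ball of radius $R+1$. Let $C_1=8M(R+1)/\lambda$, and
take $\varepsilon_0$ so small that $C_1|\kappa|\le1$ and $M|\kappa|\le1/2$.

We claim that $a_k\ne0$ and $\|\hat\sigma_k-\sigma_k\|\le C_1|\kappa|$ for all
$k$. This holds for $k=0$. If it holds for $k$, then the denominator in
\eqref{ric} has modulus at least $1/2$, and $\|F_k(\hat\sigma_k)\|\le R+1$.
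Hence $a_{k+1}\neq0$ and
\[
\|\hat\sigma_{k+1}-\sigma_{k+1}\|
\le(1-\beta_k\lambda/4)C_1|\kappa|+2\beta_k|\kappa|M(R+1)=C_1|\kappa|.
\]
This proves the claim. As $d_{\zeta_k}$ is real, \eqref{ric} now gives
\[
\log\Big|\frac{a_{k+1}}{a_k}\Big|
=-\beta_k\re\big(\ii\varepsilon\,m_k(\sigma_k)\big)+O(\beta_k\varepsilon^2)
=\varepsilon\beta_ky_k+O(\beta_k\varepsilon^2),
\]
with a constant that depends only on the probe. Summing over $k$ completes the
proof.
\end{proof}

It remains to find probes whose output has a nonzero average.

\begin{lem}\label{nonlin}
In the setting of Theorem \ref{main}{\rm(ii)}, there is a probe such that
$k^{-1}\sum_{l<k}y_l$ converges a.s.\ to a positive constant.
\end{lem}

\begin{proof}
Extend $(\zeta_k)$ to a stationary ergodic sequence indexed by $\mathbb Z$, and
let $\cF_k$ be generated by $(\zeta_l)_{l<k}$. Put
$p_j=\PP(j\in\zeta_0)/\E|\zeta_0|$. Since the sequence is not balanced, there is
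$j_0$ such that
\[
e_k:=\one_{j_0\in\zeta_k}-p_{j_0}|\zeta_k|
\]
satisfies $\E e_0=0$, while $\E[e_0\mid\cF_0]$ is not a.s.\ zero.

\emph{Step 1: a function of the future that is correlated with the past.}
Let $q_k=\beta\alpha|\zeta_k|\in[\beta\alpha,1/2]$. Define the bounded
stationary sequences
\[
v_k=\sum_{l\ge0}e_{k+l}\prod_{r=0}^{l-1}(1-q_{k+r}),\qquad
\xi_k=v_k-v_{k+1}=e_k-q_kv_{k+1}.
\]
Suppose that $\E[\xi_0\mid\cF_0]=0$ a.s. Then $\E[v_k\mid\cF_k]$ is a bounded
stationary martingale. Its second moment is constant, so its increments vanish.
By ergodicity it equals a constant $\bar v$. Since $q_0$ is $\cF_1$-measurable,
we get $\E[e_0-q_0\bar v\mid\cF_0]=0$. Taking expectations gives $\bar v=0$, and
then $\E[e_0\mid\cF_0]=0$, a contradiction. So $\E[\xi_0\mid\cF_0]$ is not a.s.\
zero.

\emph{Step 2: damped counters determine the past.}
Let $\Delta=\{t\in(0,1)^J:\sum t_j<1\}$ and
$t(\vartheta)=\sum_{j\in\vartheta}t_j$. For $i\in\cJ$ and $t\in\Delta$ put
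\[
Y_k(i,t)=\sum_{l\ge1}\one_{i\in\zeta_{k-l}}\prod_{r=1}^{l-1}\big(1-t(\zeta_{k-r})\big),
\]
so that
\begin{equation}\label{Y}
Y_{k+1}(i,t)=\one_{i\in\zeta_k}+(1-t(\zeta_k))\,Y_k(i,t).
\end{equation}
By telescoping, $0\le Y_k(i,t)\le1/t_i$. The series converges locally uniformly
on a complex neighbourhood of $\Delta$, so it is analytic in $t$.

Let $\Omega'$ be the Borel set of pasts $(\zeta_l)_{l<0}$ in which every block
occurs infinitely often. It has probability one. We claim that on $\Omega'$
\begin{equation}\label{inf}
\inf_{t\in\Delta}Y_0(i,t)=\one_{i\in\zeta_{-1}}.
\end{equation}
Pick $j\in\zeta_{-1}$ and $L\ge2$ with $j\in\zeta_{-L}$. Let $t_j=1-J\delta$ and
let the other components of $t$ equal a small $\delta>0$. By \eqref{Y},
$Y_{-1}(i,t)\le L-1+J$, and so
$0\le Y_0(i,t)-\one_{i\in\zeta_{-1}}\le J\delta(L-1+J)$. This proves
\eqref{inf}.

Consider the countable family of the $Y_0(i,t)$ with $t\in(0,\beta\alpha)^J$
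rational. If two pasts in $\Omega'$ give the same values to this family, then by
analyticity they give the same $Y_0$ on all of $\Delta$. By \eqref{inf} they
have the same $\zeta_{-1}$, and by \eqref{Y} the same $Y_{-1}$. By induction they
coincide. Lemma \ref{LS} shows that the family generates $\cF_0$ up to null
sets.

By Step 1 and martingale convergence, there are finitely many pairs
$(i_r,t^r)$, $1\le r\le m$, in the family such that the vector
$\mathbf Y_k=(Y_k(i_r,t^r))_{r\le m}$ has $\E[\xi_0\mid\mathbf Y_0]$ not a.s.\
zero. The signed measure $B\mapsto\E[\xi_0\one_{\mathbf Y_0\in B}]$ is then
nonzero. Hence there is a smooth compactly supported $\varphi:\C^m\to\R$ with
\[
\E[\xi_0\,\varphi(\mathbf Y_0)]>0.
\]

\emph{Step 3: the probe.}
Let $n=m+1$, and write $s'$ for the first $m$ components of $s\in\C^n$. Take
$\theta=1$, $d_j=\alpha$ and
\begin{gather*}
A_j=\operatorname{diag}(t_j^1/\beta,\dots,t_j^m/\beta,\alpha),\qquad
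c_j=\eta\,\big({-\one_{j=i_1}},\dots,-\one_{j=i_m},\ \one_{j=j_0}-p_{j_0}\big)^{\mathsf T},\\
G(s,b)=\Big(0,\dots,0,\ \ii\gamma\,b\,\varphi\Big(\frac{s'}{\beta\eta b}\Big)\Big)^{\mathsf T}
\quad(b\ne0),\qquad G(s,0)=0.
\end{gather*}
Choose $\eta>0$ so small that (a) holds. The map $G$ is continuous and
homogeneous. Its differential on $\{b\ne0\}$ is $O(\gamma)$, because $\varphi$
has compact support. Hence (c) holds for small $\gamma>0$.

By \eqref{probe}, the vector $\sigma_k'/(\beta\eta)$ is real and obeys the
recursion \eqref{Y}. It therefore differs from $\mathbf Y_k$ by a geometrically
decaying term. Put $\varphi_k=\varphi(\sigma_k'/(\beta\eta))$, and let
$\gamma\psi_k$ be the imaginary part of the last component of $\sigma_k$. Then
$\psi_k$ is bounded, and
\[
\psi_{k+1}=\psi_k-q_k(\psi_k+\varphi_k),\qquad
y_k=\eta\gamma\,e_k(\psi_k+\varphi_k).
\]
From $v_k=e_k+(1-q_k)v_{k+1}$ we obtain
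\[
e_k(\psi_k+\varphi_k)=\xi_k\varphi_k+v_k\psi_k-v_{k+1}\psi_{k+1}.
\]
By Birkhoff's theorem,
$k^{-1}\sum_{l<k}y_l\to\eta\gamma\,\E[\xi_0\varphi(\mathbf Y_0)]>0$ a.s.
\end{proof}

For single blocks a linear probe suffices. The reason is that, in the average
output, shrinking the stepsize has the same effect as deleting activations at
random.

\begin{lem}\label{lin}
Let $\nu$ be a stationary law on $\cJ^{\mathbb Z}$ that is not exchangeable.
There are a probe with $G=0$ and real matrices $W_j$, and a number
$\bar y\ne0$, with the following property. For any order,
$k^{-1}\sum_{l<k}y_l\to\bar y$ along every subsequence with frequency limit
$\nu$.
\end{lem}

\begin{proof}
For $n\times n$ matrices $B=(B_j)$ with $\|B_j\|<1$ and real vectors $c=(c_j)$,
define
\[
\Phi(B,c)=\sum_{L\ge2}\ \sum_{|u|=L}\nu(u)\,
c_{u_L}^{\mathsf T}B_{u_{L-1}}\cdots B_{u_2}c_{u_1}.
\]
The series converges geometrically and is holomorphic in $B$. Consider a probe
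with $G=0$ and real $W_j$, and let $B_j=I-\beta\theta A_j$. Then
$\sigma_k=-\beta\sum_{l<k}B_{\zeta_{k-1}}\cdots B_{\zeta_{l+1}}c_{\zeta_l}$. By
dominated convergence, along a subsequence as in the statement the average
output tends to
\begin{equation}\label{ybar}
\bar y=-\beta\,\im\big(\theta\,\Phi(I-\beta\theta A,c)\big).
\end{equation}
We suppose that $\bar y=0$ for all such probes, and show that $\nu$ is
exchangeable.

Fix $n$ and real symmetric matrices $0\prec A_j\prec\alpha I$. Since $\Phi$ is
quadratic in $c$, the expression \eqref{ybar} vanishes for all real $c$, small
or not. The holomorphic function
$\theta\mapsto\theta\,\Phi(I-\beta\theta A,c)$ is thus real on a disc, hence
constant. It follows that
\begin{equation}\label{scale}
t\,\Phi\big((1-t)I+tB,c\big)=\Phi(B,c)
\end{equation}
for $t\in(1/2,1)$ and for $B=I-\beta A$ in an open set of real symmetric tuples.
By real analyticity, \eqref{scale} holds for all $t\in(0,1)$ and all real
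symmetric $B_j$ with $\|B_j\|<1$.

Expand the products on the left of \eqref{scale}. The resulting series converges
absolutely, and it is the series $\Phi(B,c)$ with $\nu(u)$ replaced by
\[
\nu_t(u)=\sum_{0=k_1<\dots<k_L}\ \prod_{r=2}^{L}t(1-t)^{k_r-k_{r-1}-1}\
\nu\{\omega:\omega_{k_1}=u_1,\dots,\omega_{k_L}=u_L\}.
\]
Fix a word $u$ of length $L\ge2$, and let $\tilde u$ be its reversal. Take
$n=L-1$, with basis $\mathbf e_1,\dots,\mathbf e_{L-1}$. For small real numbers
$w_1,\dots,w_L$ put
\[
c_j=w_1\one_{u_1=j}\mathbf e_1+w_L\one_{u_L=j}\mathbf e_{L-1},\qquad
B_j=\sum_{r=2}^{L-1}w_r\one_{u_r=j}
(\mathbf e_{r-1}\mathbf e_r^{\mathsf T}+\mathbf e_r\mathbf e_{r-1}^{\mathsf T}).
\]
The monomial $w_1\cdots w_L$ arises only from the two ways of traversing the
path $\mathbf e_1,\dots,\mathbf e_{L-1}$ from end to end. Comparing its
coefficients in \eqref{scale}, we find
\begin{equation}\label{thin}
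\nu(u)+\nu(\tilde u)=\nu_t(u)+\nu_t(\tilde u)\qquad(0<t<1).
\end{equation}

Let $U$ be the shift operator on $L^2(\nu)$, let $\chi_j=\one_{\omega_0=j}$ and
let $R_t=t\sum_{k\ge1}(1-t)^{k-1}U^k$. Then
\[
\nu_t(u)=\int\chi_{u_1}R_t\big(\chi_{u_2}R_t(\cdots R_t\chi_{u_L})\big)\,d\nu.
\]
By the mean ergodic theorem, as $t\to0$ the contractions $R_t$ converge strongly
to the conditional expectation $\Pi$ given the invariant $\sigma$-field. Hence
$\nu_t(u)\to\int\prod_r(\Pi\chi_{u_r})\,d\nu=\nu_0(u)$, where
$\nu_0=\int\PP_p\,d\pi$ and $\pi$ is the law of the probability vector
$(\Pi\chi_j)_j$. Now \eqref{thin} gives $\nu(u)\le2\nu_0(u)$ for all words, so
$\nu\le2\nu_0$ as measures. Both measures are stationary, so the density
$d\nu/d\nu_0$ is shift invariant. Each $\PP_p$ is ergodic, so for $\pi$-almost
every $p$ this density is $\PP_p$-a.s.\ constant. Thus $\nu$ is a mixture of
i.i.d.\ laws, and so it is exchangeable.
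\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii) and (iii)]
If the average output of a probe tends to $\bar y\ne0$, choose a small
$\varepsilon$ with $\varepsilon\bar y>C\varepsilon^2$. Lemma \ref{amp} then gives
exponential growth of $\|x^k-T_\varepsilon x^k\|$. So (ii) follows from Lemma
\ref{nonlin}. In (iii), let $\nu$ be the law of the two-sided extension of
$(\zeta_k)$. By Birkhoff's theorem, a.s.\ $N_k(u)/k\to\nu(u)$ for all $u$. An
ergodic exchangeable law is i.i.d.\ by Lemma \ref{dF}. So $\nu$ is not
exchangeable, and Lemma \ref{lin} applies.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{path}]
An order that is not asymptotically exchangeable has a frequency limit that is
not exchangeable. Lemmas \ref{amp} and \ref{lin} then give the last assertion of
the theorem, and (i) fails.

Suppose next that the order is asymptotically exchangeable, but has a frequency
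limit $\nu=\int\PP_p\,d\pi$ with $\nu(12\cdots J)=0$. Then $\pi$-almost every $p$
has a zero component. So $\nu(u)=0$ for every word $u$ that contains all $J$
letters. Take $\cZ=\R^J$, $x^0=(1,\dots,1)$ and $T_jx=\bar x/2$, where $\bar x$
is the mean of the components of $x$. The only fixed point is $0$. By induction,
the components of $x^k$ are nonincreasing and $x_j^k\ge\bar x^k/2>0$. Hence,
over any stretch of steps that omits some block, $\bar x^k$ is divided by at
most $2J$. A single step is such a stretch.

Fix $m$ and cut the order into words of length $m$. Along the subsequence that
defines $\nu$, only $o(k)$ of these words contain all letters. Therefore
$\log\bar x^k\ge-(k/m+o(k))\log(2J)$. As $m$ is arbitrary, the iterates do not
converge linearly to $0$, and (i) fails.
\end{proof}

\subsection{Connections to other algorithms}

Chazan and Miranker \cite{CM} fix a matrix and ask for convergence under all
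orders and delays. We fix the activation and ask for convergence for all
operators, which is the form in which \cite{IBCH,CP,BHI,WYTP} use the theorem.
Counterexamples are known for particular orders in other methods, notably the
cyclic multi-block ADMM \cite{CHYY}. We know of no published converse to the
randomized Krasnosel'skii--Mann theorem.

The positive results that we know for dependent activation use more than
nonexpansiveness. Chow, Wu and Yin \cite{CWY} treat cyclic and shuffled orders
with either a vanishing stepsize or quasi-strong monotonicity. The Markovian
methods of \cite{SSXY,Walk} use smoothness of the objective. Combettes and
Eckstein \cite{CE} allow essentially cyclic orders by adding a projection step
that involves all blocks. Theorem \ref{main} shows that some such addition is
unavoidable.

Theorem \ref{path} is reminiscent of the theorem of Schnorr and Stimm
\cite{SS} that finite automata cannot win by betting on a normal sequence. The
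use of $V$ in \eqref{Teps} is Naimark's dilation. The last part of the proof of
Lemma \ref{lin} is close to Ryll-Nardzewski's theorem on spreadable sequences
\cite{Kal}.

\section{Coordinate descent with dynamic stepsize}

\subsection{Convergence under dependent activation}

\begin{ass}\label{poisson}
There are a filtration $(\cF_k)$ for which $\zeta_k$ is
$\cF_{k+1}$-measurable, constants $p_j>0$, and uniformly bounded
$\cF_k$-measurable variables $u_{j,k}$ such that
\[
\E[\one_{j\in\zeta_k}+u_{j,k+1}\mid\cF_k]=p_j+u_{j,k}\qquad\text{for all }j,k.
\]
\end{ass}

This holds for every order that runs through a permutation of $\cJ$ in each
epoch, with $p_j=1/J$ and $u_{j,k}=k/J-N_k(j)$. It also holds when $\zeta_k$ is a
function of a finite irreducible Markov chain and every block is activated in
some state. In that case $u_{j,k}$ comes from the Poisson equation.

\begin{thm}\label{dyn}
Let Assumption \ref{poisson} hold. Let $\beta_k$ be nonincreasing, with
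$\sum\beta_k=\infty$ and $\sum\beta_k^3<\infty$. Then for every nonexpansive $T$
with a fixed point, the iterates \eqref{KM} a.s.\ converge weakly to a fixed
point.
\end{thm}

The correction of the Lyapunov function below is a standard device of stochastic
approximation \cite{BMP}. For cyclic orders, convergence with stepsizes of order
$k^{-1/2}$ and the cubic error term are due to \cite{CWY}.

\begin{proof}
Fix $z\in\Fix T$, and write $r_k=\|x^k-z\|$. With $\phi_j$ as in \eqref{expand},
put
\[
V_k=\|x^k-z\|_p^2-2\beta_k\sum_j\frac{u_{j,k}}{p_j}\,\phi_j(x^k).
\]
We have $|\phi_j(x^k)|\le2r_k^2$, so $V_k=(1+O(\beta_k))\|x^k-z\|_p^2$ with a
deterministic constant. By \eqref{expand},
\begin{align*}
V_{k+1}={}&\|x^k-z\|_p^2
-2\beta_k\sum_j\frac{\one_{j\in\zeta_k}+u_{j,k+1}}{p_j}\,\phi_j(x^k)
+\beta_k^2\sum_{j\in\zeta_k}\frac{\|S_jx^k\|^2}{p_j}\\
&-2\sum_j\frac{u_{j,k+1}}{p_j}\big(\beta_{k+1}\phi_j(x^{k+1})-\beta_k\phi_j(x^k)\big).
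\end{align*}
The first two terms on the right have conditional expectation
$V_k-2\beta_k\sum_j\phi_j(x^k)\le V_k-\beta_k\|Sx^k\|^2$. For the others, note
that $\|Sx^k\|\le2r_k$ and $r_{k+1}\le3r_k$, so that
$|\phi_j(x^{k+1})-\phi_j(x^k)|\le8\beta_k\|Sx^k\|r_k$. Hence, for all large $k$,
\begin{align*}
\E[V_{k+1}\mid\cF_k]
&\le V_k-\beta_k\|Sx^k\|^2+C\beta_k^2\|Sx^k\|r_k+C(\beta_k-\beta_{k+1})r_k^2\\
&\le\big(1+C'(\beta_k^3+\beta_k-\beta_{k+1})\big)V_k-\tfrac12\beta_k\|Sx^k\|^2.
\end{align*}
Lemmas \ref{RS} and \ref{close} complete the proof.
\end{proof}

\subsection{Sharpness of the exponent}

Theorem \ref{dyn} covers $\beta_k=(k+1)^{-a}$ for $1/3<a\le1$.

\begin{thm}\label{sharp}
Let $(\zeta_k)$ be an irreducible Markov chain on $\cJ$ whose transition matrix
$Q$ does not have identical rows. Let $\beta_k=(k+1)^{-a}$ with $0<a<1/3$. Then
there are a linear nonexpansive $T$ on a product of separable Hilbert spaces and
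a point $x^0$ such that $\|x^k\|\to\infty$ a.s.
\end{thm}

\begin{proof}
Let $p$ be the invariant law, and let $H_0$ be the space of complex functions on
$\cJ$ with zero mean under $p$. The operator $I-Q$ is invertible on $H_0$. For
$\varphi\in H_0$ put $\hat\varphi=(I-Q)^{-1}Q\varphi\in H_0$. Then
$\varphi(\zeta_l)+\hat\varphi(\zeta_l)-\hat\varphi(\zeta_{l-1})$ is a bounded
martingale difference. Let $b_k=\sum_{l<k}\beta_l^2$, which tends to infinity.
Suppose that $w_l$ is a function of $\zeta_0,\dots,\zeta_{l-1}$ with
$|w_l|\le C\beta_l$. The strong law for martingales and summation by parts give
\begin{equation}\label{parts}
\sum_{l<k}\varphi(\zeta_l)w_l=\sum_{l<k}\hat\varphi(\zeta_l)(w_{l+1}-w_l)+o(b_k)
\quad\text{a.s.}
\end{equation}

By hypothesis $Q\ne0$ on $H_0$. A nonzero operator on a complex inner product
space has a nonzero quadratic form. So there is $\varphi\in H_0$, as small as we
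like, with
\[
\Gamma:=\sum_jp_j\,\hat\varphi(j)\overline{\varphi(j)}\ne0.
\]
Take the probe with $n=1$, $A_j=d_j=\alpha$, $c_j=\overline{\varphi(j)}$ and
$G=0$, where $\theta$ is chosen so that $\im(\theta\Gamma)\ne0$. Its state
$\sigma_l$ is bounded. Applying \eqref{parts} with $w_l=\beta_l\sigma_l$, we get
\[
\sum_{l<k}\beta_l\varphi(\zeta_l)\sigma_l
=-\sum_{l<k}\beta_l^2\,\hat\varphi(\zeta_l)\overline{\varphi(\zeta_l)}
-\alpha\theta\sum_{l<k}\beta_l^2\,\hat\varphi(\zeta_l)\sigma_l+o(b_k).
\]
Apply \eqref{parts} twice more: to $\hat\varphi\bar\varphi-\Gamma$ with
$w_l=\beta_l^2$, and to $\hat\varphi$ with $w_l=\beta_l^2\sigma_l$. In both cases
$\sum_{l<k}|w_{l+1}-w_l|=O(1+\sum_{l<k}\beta_l^3)=o(b_k)$. Hence
\[
\sum_{l<k}\beta_ly_l=-\im(\theta\Gamma)\,b_k+o(b_k)\quad\text{a.s.}
\]
Here $b_k$ has order $k^{1-2a}$, while $\sum_{l<k}\beta_l$ has order $k^{1-a}$.
Let $\varepsilon_k=\delta k^{-a}$, where $\delta$ is small and has the sign of
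$-\im(\theta\Gamma)$. The output does not depend on $\varepsilon$. So by Lemma
\ref{amp} there is $\delta'>0$ such that a.s., for all large $k$, the $k$-th
iterate for $T_{\varepsilon_k}$ has norm at least $\exp(\delta'k^{1-3a})$.

Let $T$ be the Hilbert direct sum of the $T_{\varepsilon_m}$, $m\ge1$, taken
block by block. Start the $m$-th summand at $1/m$ times the initial point of
Lemma \ref{amp}. Then a.s.\ $\|x^k\|\ge k^{-1}\exp(\delta'k^{1-3a})$ for all
large $k$.
\end{proof}

We do not decide the borderline case $a=1/3$, nor whether the critical exponent
is smaller in finite dimension.

\section{Application to stochastic approximation}

\subsection{Problem setting}

Consider the case $f=0$, $D=I$ of \eqref{P} with a separable function $g$:
\begin{equation}\label{P2}
\min_{w\in\cZ}\ \sum_{j=1}^Jg_j(w_j)+h(w).
\end{equation}
We assume that $0\in\partial g(w)+\partial h(w)$ has a solution. Each $g_j$
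represents a batch of data, and $h$ couples the batches.

\subsection{Instantiating the iteration}

For $T=(2\prox_g-I)(2\prox_h-I)$, iteration \eqref{KM} is the block
Douglas--Rachford method of \cite{IBCH,CP}. After a change of variables, it is
also the limiting case $\tau=\mu=1$ of the primal-dual scheme in
\cite{BHI,WYTP}.

\begin{alg}[Block Douglas--Rachford]\label{DR}
Choose $x^0\in\cZ$ and $\beta\in(0,1)$. For $k\ge0$, let $w^k=\prox_h(x^k)$ and
$j=\zeta_k$. Set
\[
x_j^{k+1}=x_j^k+2\beta\big(\prox_{g_j}(2w_j^k-x_j^k)-w_j^k\big),
\]
and leave the other blocks unchanged.
\end{alg}

\begin{thm}\label{DRthm}
The linear counterexamples in Theorem \ref{main}{\rm(iii)} and in the last
assertion of Theorem \ref{path} can be taken to be instances of Algorithm
\ref{DR}, where \eqref{P2} is a convex quadratic program with linear equality
constraints. In particular, consider a stationary ergodic order in which every
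block has positive probability. Then the iterates $x^k$ of Algorithm \ref{DR}
converge a.s.\ on all instances of \eqref{P2} if and only if the order is i.i.d.
\end{thm}

\begin{proof}
In Lemma \ref{lin} the matrices $W_j$ are real and $G=0$. So \eqref{Teps} reads
$T=I-V\operatorname{diag}(\theta I,\kappa)V^{\mathsf T}$ with $V$ real, and $T$
is a complex symmetric matrix. Let $g_j$ be the indicator function of
$\R^{n+1}\subset\C^{n+1}$. Then $2\prox_g-I$ is complex conjugation.

The real-linear map $Rx=\overline{Tx}$ is nonexpansive. It is self-adjoint,
because $\langle Rx,x'\rangle=\re(x^{\mathsf T}Tx')$. So $M=(I+R)/2$ is
self-adjoint with spectrum in $[0,1]$. Let
$h(w)=\frac12\langle w,(M^\dagger-I)w\rangle$ on $\ran M$, and $h=+\infty$
elsewhere. Then $h$ is convex and $\prox_h=M$. Hence
$T=(2\prox_g-I)(2\prox_h-I)$, and $0\in\partial g(0)+\partial h(0)$. The last
assertion now follows from Theorem \ref{main}.
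\end{proof}

Suppose that an order is essentially cyclic, that is, every window of some fixed
length $m$ contains every block. Then no letter occurs $m$ times in a row. An
exchangeable law gives such runs the probability
$\int\sum_jp_j^m\,d\pi>0$. So the order is not asymptotically exchangeable, and
Algorithm \ref{DR} diverges on some quadratic program. This includes random
reshuffling. Its word frequencies have a deterministic limit, so by Lemma
\ref{lin} a single program serves for almost all realizations.

In contrast, the digits of a number that is normal in base $J$ satisfy Theorem
\ref{path}(ii). With that order, Algorithm \ref{DR} converges linearly whenever
$\prox_g$ and $\prox_h$ are affine.

The function $h$ above is a general quadratic coupling. We do not claim that
Theorem \ref{DRthm} remains true when $h$ is restricted to the consensus
constraints of \cite{BHI,WYTP}.

\section{Distributed optimization}

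\subsection{Network model}

Suppose that block $j$ belongs to agent $j$. If the active agent is the holder
of a token that performs an irreducible random walk, Theorem \ref{main}(iii)
applies unless all rows of the transition matrix coincide. In particular, it
applies on every connected graph without self-loops.

A model with no coordination at all gives each agent a private clock. The clocks
are usually taken to be Poisson \cite{BGPS}. We allow general computing times.

\begin{ass}\label{clock}
The agents are activated at the points of independent stationary renewal
processes, whose gaps have a common density with mean $1$. The order $(\zeta_k)$
lists the agents as they are activated, starting from a typical activation, that
is, under the Palm distribution of the superposition.
\end{ass}

Such renewal processes are mixing, so $(\zeta_k)$ is stationary and ergodic
\cite[Chapters 12 and 13]{DVJ}.

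\subsection{Only Poisson clocks guarantee convergence}

\begin{thm}
Let Assumption \ref{clock} hold and let $\beta_k\equiv\beta\in(0,1)$. Iteration
\eqref{KM} converges a.s.\ for every nonexpansive $T$ with a fixed point if and
only if the gaps are exponential. The same holds for Algorithm \ref{DR} and the
instances of \eqref{P2}.
\end{thm}

\begin{proof}
By Theorems \ref{main} and \ref{DRthm}, we must show that $(\zeta_k)$ is i.i.d.\
exactly when the gaps are exponential. Exponential gaps give an i.i.d.\ order.
Conversely, let the order be i.i.d. By symmetry it is uniform, so it has the
same law as for exponential gaps.

Let $X_n$ and $X_m'$ be the partial sums of two independent sequences of gaps.
Given $\zeta_0=1$, the next activations of agent $1$ occur at times
$X_1,X_2,\dots$. Those of agent $2$ occur at times $\rho+X_m'$, $m\ge0$, where
$\rho$ is independent and has the stationary residual law. This law satisfies
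$\PP(\rho>s)=\E(X_1'-s)_+-(-s)_+$ for all real $s$. Hence, for $n\ge1$,
\[
\PP(X_n<\rho+X_m')=\E(X_{m+1}'-X_n)_+-\E(X_m'-X_n)_+.
\]
The left side is determined by the law of the order. So all the numbers
$\E|X_m'-X_n|=2\E(X_m'-X_n)_+-(m-n)$ are the same as for exponential gaps.

Let $\chi$ be the characteristic function of a gap. The formula
$\E|X|=\frac1\pi\int_\R(1-\re\E e^{\ii tX})\,t^{-2}dt$ gives
\[
\frac1\pi\int_\R\frac{(\re\chi-|\chi|^2)^2}{t^2}\,dt
=2\E|X_2'-X_1|-\E|X_2'-X_2|-\tfrac12\E|X_1'-X_1|-1.
\]
The left side vanishes for $\chi(t)=(1-\ii t)^{-1}$. So it vanishes for our gaps
too, and $\re\chi=|\chi|^2$ on $\R$. This is the equation studied by Puri and
Rubin \cite{PR}, and we solve it directly.

The function $\Psi(t)=\ii t\chi(t)/(\chi(t)-1)$ is real on $\R$. It is
holomorphic in the upper half-plane and continuous on its closure, with
$\Psi(0)=1$. Indeed, in the closed half-plane $|\chi(t)|<1$ for $t\ne0$, and
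$\chi(t)=1+\ii t+o(t)$ at $0$. By the Riemann--Lebesgue lemma, $\Psi(t)=o(|t|)$
at infinity. Schwarz reflection and Liouville's theorem give $\Psi\equiv1$, that
is, $\chi(t)=(1-\ii t)^{-1}$.
\end{proof}

\section{An explicit example}

Let $J=2$, and let the active block be repeated with probability $(1+r)/2$,
where $-1\le r<1$. The value $r=0$ is i.i.d.\ sampling, and $r=-1$ is strict
alternation. Take the probe with $n=1$, $G=0$, $\theta=1+\ii/2$ and
\[
W_1=\begin{pmatrix}1/2&1/4\\1/4&1/2\end{pmatrix},\qquad
W_2=\begin{pmatrix}1/2&-1/4\\-1/4&1/2\end{pmatrix}.
\]
Since $\E[c_{\zeta_0}c_{\zeta_l}]=r^l/16$, the series in \eqref{ybar} is
geometric, and
\[
\bar y=-\frac{\beta\,r(1-r)}{32\,|1-r+r\beta\theta/2|^2}.
\]
This vanishes only at $r=0$. For any other $r$ and any $\beta\in(0,1)$, let
$\varepsilon$ be small and of the sign of $-r$. Then \eqref{Teps} is a linear
nonexpansive operator on $\R^4\times\R^4$ whose coordinate iterates, started as
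in Lemma \ref{amp}, grow exponentially almost surely. Under i.i.d.\ sampling,
the iterates of the same operator converge linearly.

\end{document}
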